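\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Individual Regret in Nonstochastic Multi-Armed Bandits\\ with One-Way Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents who play a common nonstochastic bandit problem, with $K$ actions and $T$ steps, and who send messages along the edges of an arbitrary \emph{directed} graph. An agent may therefore have no influence on the agents it learns from. We give a policy under which every agent $v$ has expected regret
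\[
O\left(\sqrt{\frac{1+\ln n_v}{n_v}\,KT}\right),
\]
where $n_v$ is the number of agents that $v$ hears, counting itself and capped at $K$. The policy needs no graph partition and no bound on the number of agents. We also prove that the logarithm cannot be avoided, even with a known graph, unlimited messages and shared randomness. On undirected graphs it can be avoided when $K$ is large. In that regime, the worst-case price of one-way communication on graphs of degree at most $n$ is thus a factor of $\Theta(\sqrt{\ln n})$.
\end{abstract}

\section{Introduction}

In the nonstochastic multi-armed bandit (MAB) problem, an agent repeatedly picks one of $K$ actions and learns the loss of that action alone. Its regret after $T$ steps is the amount by which its total loss exceeds that of the best fixed action. The optimal regret has order $\sqrt{KT}$ \citep{auer2002,audibert2009}, compared with $\sqrt{T\ln K}$ when all losses are revealed.

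Agents who face the same losses can narrow this gap by sharing what they see. \citet{cesa2019} bounded the average regret of agents on an undirected graph. \citet{baron2019} then obtained the individual guarantee
\begin{equation}\label{eq:bm}
O\left(\sqrt{(\ln K)\left(1+\frac{K}{|\N(v)|}\right)T}\right)
\end{equation}
for every agent $v$, where $\N(v)$ consists of $v$ and its neighbors. \citet{yi2023} removed the logarithm when $K$ is large relative to the degrees.

Both individual bounds use edges in both directions. A center agent sends its action distribution to its neighbors, and the neighbors play that distribution and send the losses back. The center gains because its neighbors explore on its behalf. We ask whether this is necessary: \emph{how much can an agent gain from neighbors who cannot hear it?}

The difficulty is already present in a star whose $n$ leaves all point to the hub. Each leaf is an isolated player and needs regret $O(\sqrt{KT})$. It can therefore spend only a vanishing fraction of its steps on uniform exploration, and it must nearly abandon actions that perform badly. The hub wants regret smaller by a factor of about $\sqrt n$, and it cannot request samples of the actions it is unsure about. In a general graph the hub must also remain useful to the agents who listen to it, along paths and cycles of any length.

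We answer the question up to constant factors. Let $\N(v)$ now consist of $v$ and its in-neighbors, and let $n_v=\min\{|\N(v)|,K\}$. Our first result (Corollary~\ref{cor:upper}) is that on every directed graph, for $T\ge256K$, all agents can simultaneously be guaranteed regret
\begin{equation}\label{eq:main}
O\left(\sqrt{\frac{1+\ln n_v}{n_v}\,KT}\right).
\end{equation}
This is the optimal bandit rate at $n_v=1$ and the optimal full-information rate at $n_v=K$. Its order is never worse than \eqref{eq:bm}. Each message holds $O(K)$ numbers, and an agent needs to know only $K$, $T$ and its incoming links. In particular, with messages of this size no dependence on the number of agents is needed when the graph is unknown, a question raised by \citet{baron2019}.

Our second result is that \eqref{eq:main} is optimal, logarithm included. For every $2\le n\le K$ there is a directed graph with $|\N(v)|\le n$ for all $v$, on which every policy leaves some agent with regret $\Omega\bigl(\sqrt{(\ln n)KT/|\N(v)|}\bigr)$ (Corollary~\ref{cor:lower}). Together with the bound of \citet{yi2023}, this separates one-way from two-way communication (Corollary~\ref{cor:price}).

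The main idea of the policy is that every agent promises, for every action, either to explore it often or to outperform it by a large margin. A listener can use both outcomes. In the first case it learns about the action from the samples. In the second case it recovers what it failed to learn by imitating the speaker with a fixed probability. The listener never has to decide which case holds, because a single linear inequality covers both. We show that the listener can then make the same promise, and that the resulting system of inequalities is a contraction. Hence the constants do not grow along paths or around cycles.

The lower bound comes from a conflict between listeners of different degrees. A listener can avoid the logarithm only if some of the agents it hears study individual actions to a precision that matches its degree. An agent with listeners at $\log n$ different scales cannot afford to do this for all of them.

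Section~\ref{sec:prelim} defines the model. Section~\ref{sec:policy} presents the policy and Section~\ref{sec:setup} its short setup phase. The upper bound is proved in Section~\ref{sec:analysis} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} concludes.

\subsection{Additional related works}

The closest model is that of \citet{celis2017}, in which an agent sees the actions, losses and distributions of neighbors it does not control. Their nonstochastic bound depends on how well the neighbors' distributions happen to cover the agent's own, and it gives no guarantee that improves with the degree alone. \citet{gabbianelli2023} study a learner who watches one fixed behavior policy. They use pessimistic estimates to make the regret depend only on the coverage of the comparator. We use the same principle, implemented by a second-order correction in the style of \citet{cesa2007} and \citet{hazan2010}.

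In the stochastic setting, \citet{jung2020} show that watching a self-reliant player can give constant regret, and \citet{barnea2025} prove individual bounds on undirected graphs. \citet{makridis2026} study stochastic bandits on strongly connected directed graphs, where every agent can eventually influence every other.

Several other parts of our policy have known origins. The bonus inversely proportional to an action's probability is from Exp3.P \citep{auer2002}. Using negative regret to cancel the cost of importance weighting is the idea behind corralling \citep{agarwal2017}. Running Tsallis-entropy weights over groups of actions, with exponential weights inside each group, follows \citet{chen2024}. Centers, origin neighbors and the analysis of delayed copying are adapted from \citet{baron2019}. What we add is the transfer of negative regret between agents by imitation, and the contraction that makes it work on every graph. Our lower bound is related in spirit to that of \citet{carpentier2016}, where a single learner loses a logarithmic factor by not knowing the scale of the problem.

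\section{Preliminaries}\label{sec:prelim}

Let $A=\{1,\dots,K\}$ be the action set, with $K\ge2$. The agents are the vertices of a finite directed graph $G=\langle V,E\rangle$, which need not be connected in any sense. An edge $\langle u,v\rangle$ means that $v$ hears $u$, and
\[
\N(v)=\{v\}\cup\{u\in V\mid\langle u,v\rangle\in E\},\qquad n_v=\min\{|\N(v)|,K\}.
\]
An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$, common to all agents. At step $t$, agent $v$ draws an action $I_t(v)$ from a distribution $p_t^v$ and observes $\ell_t(I_t(v))$. It then sends a message along its outgoing edges, and finally receives the step-$t$ messages of its in-neighbors. Its \emph{expected regret} is
\[
R_T(v)=\E\left[\sum_{t=1}^T\ell_t(I_t(v))\right]-\min_{i\in A}\sum_{t=1}^T\ell_t(i).
\]
We write $\E_t$ for expectation given everything that happened before step $t$. In our policy the agents draw their actions independently given this history. Sums over $t$ range over $1,\dots,T$ unless stated otherwise.

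Let $\TV(x,x')=\sum_j\max\{x(j)-x'(j),0\}$ be the total variation distance. Since agents will use distributions that are a few steps old, we need to measure how fast distributions move.

\begin{defn}
Let $x=(x_t)_{t\le T}$ be a random sequence of distributions that is constant for $t\le0$. Its \emph{drift} is $D(x)=\E\sum_t\TV(x_t,x_{t-1})$.
\end{defn}

The following three lemmas are standard, and are proved in the appendix.

\begin{lem}\label{lem:lag}
For every integer $r\ge0$ and all random vectors $f_t$ with entries in $[0,b]$,
\[
\E\sum_t\ip{x_{t-r}-x_t}{f_t}\le b\,r\,D(x).
\]
\end{lem}

The next lemma concerns exponential weights.

\begin{lem}\label{lem:hedge}
Let $\eta>0$ and $g_1,\dots,g_T\in[0,\infty)^n$, and let $x_t(j)\propto\exp\bigl(-\eta\sum_{1\le r<t}g_r(j)\bigr)$. Then $\TV(x_{t+1},x_t)\le\eta\ip{x_t}{g_t}$ for $t\ge1$, and for every $i$,
\[
\sum_t\bigl(\ip{x_t}{g_t}-g_t(i)\bigr)\le\frac{\ln n}{\eta}+\frac\eta2\sum_t\sum_jx_t(j)g_t(j)^2 .
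\]
\end{lem}

Given estimates $\hat y_t\in[0,\infty)^n$ and a parameter $\gamma>0$, the \emph{Tsallis weights} \citep{audibert2009,zimmert2021} are
\[
\pi_t=\argmin_{\pi}\left\{\sum_{1\le r<t}\ip{\pi}{\hat y_r}-2\sqrt{\gamma T}\sum_{j=1}^n\sqrt{\pi(j)}\right\},
\]
where $\pi$ ranges over distributions. Both kinds of weights are uniform for $t\le1$.

\begin{lem}\label{lem:tsallis}
Suppose that $\hat y_t$ is determined by the end of step $t$, and that $\E_t[\hat y_t(j)^2]\le\gamma/\pi_t(j)$ for all $t$ and $j$. Let $y_t=\E_t[\hat y_t]$. Then $D(\pi)\le2\sqrt T$, and for every $i$,
\[
\E\sum_t\bigl(\ip{\pi_t}{y_t}-y_t(i)\bigr)\le4\sqrt{\gamma nT}.
\]
\end{lem}

\section{The learn-and-imitate policy}\label{sec:policy}

Throughout Sections~\ref{sec:policy}--\ref{sec:analysis} we assume $T\ge256K$. Let $m_v$ be the largest power of two that is at most $n_v$. Agent $v$ has a target regret $s_v$, a learning rate $\eta_v$ and an exploration rate $\beta_v$:
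\begin{equation}\label{eq:params}
s_v=\sqrt{\frac{1+\ln m_v}{m_v}\,KT},\qquad\eta_v=\frac{m_vs_v}{KT}=\frac{1+\ln m_v}{s_v},\qquad\beta_v=\frac{4s_v}{KT}.
\end{equation}
As $m_v$ grows, $s_v$ and $\beta_v$ decrease and $\eta_v$ increases. Also, $\sqrt T\le s_v\le\sqrt{KT}$.

An agent with a small target explores little, so it is a poor direct source of samples for a listener with a larger target. Such a listener instead asks nothing of it and uses the data that it passes on. The next definition specifies where each agent's data comes from.

\begin{defn}\label{def:center}
Agent $c$ is a \emph{center} if $m_u\le m_c$ for all $u\in\N(c)$. A center fixes a \emph{panel} $W_c\subseteq\N(c)$ of exactly $m_c$ agents. Every other agent $v$ fixes an \emph{origin neighbor} $U(v)\in\N(v)$ with $m_{U(v)}>m_v$. Following origin neighbors from $v$ leads, after $d(v)\ge0$ edges, to a center $\C(v)$.
\end{defn}

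Centers may be adjacent and panels may overlap. An agent does not know which panels it belongs to. Since the $m_v$ are powers of two,
\begin{equation}\label{eq:depth}
2^{d(v)}m_v\le m_{\C(v)}\le K .
\end{equation}

Every agent announces its action, its loss and its distribution. At the end of step $t$, a center $c$ summarizes the announcements of its panel in three vectors, which we call \emph{report $t$}:
\begin{equation}\label{eq:report}
\hat\ell_t^c(j)=\frac1{m_c}\sum_{u\in W_c}\frac{\ell_t(j)\,\I\{I_t(u)=j\}}{p_t^u(j)},\qquad
\nu_t^c(j)=\frac1{m_c^2}\sum_{u\in W_c}\frac1{p_t^u(j)},\qquad
z_t^c=\frac1{m_c^2}\sum_{u\in W_c}\frac{p_t^u}{\beta_u}.
\end{equation}
The first is an unbiased loss estimate, the second bounds its variance, and the third is used for imitation. Each non-center takes reports from its origin neighbor, so $v$ holds report $t$ of $\C(v)$ at the end of step $t+d(v)$.

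Fix an agent $v$, and write $c=\C(v)$ and $d=d(v)$. Its play has two parts.

\paragraph{Learning.} The agent works with the \emph{adjusted loss}
\[
f_t^v(j)=\ell_t(j)+1-\frac{\beta_v}{p_t^v(j)},
\]
which favors the actions it rarely plays. It splits $A$ into $\lceil K/m_v\rceil\le2K/m_v$ nonempty groups of at most $m_v$ actions each. For each group $B$, let $x_t^B$ be the exponential weights on $B$, with rate $\eta_v$, for the vectors
\begin{equation}\label{eq:g}
g_t^v(j)=\hat\ell_t^c(j)+1-\frac{\beta_v}{p_t^v(j)}+\frac{\eta_v}2\nu_t^c(j).
\end{equation}
The last term penalizes the actions that the panel rarely plays. At the start of step $t$ the agent holds reports $1,\dots,t-d-1$, so it can compute $x_{t-d}^B$.

To choose between groups, the agent relies on its own observations. Let $\pi_t^v$ be the Tsallis weights on the groups, with $\gamma=8$, for the estimates
\begin{equation}\label{eq:y}
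\hat y_t^v(B)=\sum_{j\in B}x_{t-d}^B(j)\,\frac{f_t^v(j)\,\I\{I_t(v)=j\}}{p_t^v(j)} .
\end{equation}
The \emph{learned distribution} is $q_t^v(j)=\pi_t^v(B)\,x_{t-d}^B(j)$ for $j\in B$.

\paragraph{Imitating.} For $u\in W_c$ let $a_{vu}=\eta_v/(m_c^2\beta_u)$, and let $a_{vu}=0$ for all other $u$. The agent plays
\begin{equation}\label{eq:play}
p_t^v=\theta_vq_t^v+\beta_v\mathbf 1+\sum_ua_{vu}\,p_{t-d-1}^u,\qquad\text{where}\quad\theta_v=1-K\beta_v-\sum_ua_{vu}.
\end{equation}
Here $\mathbf 1$ is the all-ones vector. The last term of $p_t^v$ equals $\eta_vz_{t-d-1}^c$, so it is available from a report. For $t\le0$ we take all $p_t^u$ and $q_t^u$ to be uniform on $A$. Then \eqref{eq:play} holds for these $t$ as well. The policy is summarized in Algorithm~\ref{alg:policy}.

\begin{algorithm}[t]
\caption{Learn-and-imitate, for agent $v$ with $d=d(v)$}\label{alg:policy}
\begin{algorithmic}[1]
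\For{$1\le t\le T$}
\State Set $q_t^v(j)\leftarrow\pi_t^v(B)\,x_{t-d}^B(j)$ for every group $B$ and every $j\in B$.
\State Draw $I_t(v)$ from the distribution $p_t^v$ in \eqref{eq:play}, observe its loss, and compute $\hat y_t^v$ by \eqref{eq:y}.
\State Send $\langle I_t(v),\ell_t(I_t(v)),p_t^v\rangle$, together with report $t-d-1$ if $t>d+1$.
\State Receive the messages of the in-neighbors.
\If{$t>d$}
\State If $v$ is a center, compute report $t$ by \eqref{eq:report}. Otherwise take report $t-d$ from $U(v)$.
\State Compute $g_{t-d}^v$ by \eqref{eq:g}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

When all in-degrees are equal, every agent is a center and no reports need to be sent. Each agent then imitates, with probability $1/4$, the previous distribution of a random member of its panel. In the star from the introduction, the hub imitates with probability of order $\sqrt{(\ln n)/n}$, for $n\le K$.

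\section{Finding the centers}\label{sec:setup}

To run the policy, agent $v$ needs $d(v)$, its panel or origin neighbor, and the number
\[
b_v=\frac1{m_c^2}\sum_{u\in W_c}\frac1{\beta_u},\qquad c=\C(v).
\]
This number determines $\sum_ua_{vu}=\eta_vb_v$, and also the vectors $z_t^c$ for $t\le0$. Algorithm~\ref{alg:setup} computes these values deterministically. By \eqref{eq:depth} we have $d(v)\le\lfloor\log_2K\rfloor$, so every agent has them after $\lfloor\log_2K\rfloor+1$ steps. The agents play arbitrarily during these steps, and then all start Algorithm~\ref{alg:policy} together.

\begin{algorithm}[t]
\caption{Find-Centers, for agent $v$}\label{alg:setup}
\begin{algorithmic}[1]
\State Send $m_v$, and receive $m_u$ from each in-neighbor $u$.
\State If $v$ is a center, choose $W_v$, compute $b_v$ and set $d(v)\leftarrow0$. Otherwise choose $U(v)$.
\For{$\lfloor\log_2K\rfloor$ steps}
\State Send $\langle b_v,d(v)\rangle$ if this pair is known.
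\State On receiving $\langle b,d\rangle$ from $U(v)$, set $b_v\leftarrow b$ and $d(v)\leftarrow d+1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret analysis}\label{sec:analysis}

We first analyze $T$ steps of Algorithm~\ref{alg:policy}, and add the cost of the setup at the end. Fix an action $i\in A$. For a sequence $x$ of distributions on $A$ and for an agent $v$, let
\[
R(x)=\E\sum_t\bigl(\ip{x_t}{\ell_t}-\ell_t(i)\bigr),\qquad Z(v)=\E\sum_t\frac1{p_t^v(i)}.
\]
Thus $R(p^v)$ is the regret of $v$ against $i$, which may be negative. The quantity $Z(v)$ measures how much $v$ neglects $i$, and equals $KT$ under uniform play.

\subsection{Analyzing the imitation weights}

The first lemma shows that the policy is well defined, and that imitation contracts the targets $s_v$.

\begin{lem}\label{lem:weights}
For every agent $v$, with $c=\C(v)$, and for all $t$ and $j$:
\begin{enumerate}
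\item $\theta_v\in[\frac12,1]$, and $p_t^v$ is a distribution with $p_t^v(j)\ge\max\{\beta_v,\frac12q_t^v(j)\}$.
\item $\eta_v\nu_t^c(j)=\sum_ua_{vu}\beta_u/p_t^u(j)\le\frac14$.
\item $\sum_ua_{vu}s_u\le\frac14\,2^{-d(v)}s_v$.
\end{enumerate}
\end{lem}

\begin{proof}
Every $u\in W_c$ has $m_u\le m_c$, and hence $\beta_u\ge\beta_c$. Also $\eta_v\le\eta_c$ and $m_c\beta_c=4\eta_c$. Therefore
\[
\sum_ua_{vu}\le\frac{\eta_v}{m_c\beta_c}=\frac{\eta_v}{4\eta_c}\le\frac14 .
\]
In addition, $K\beta_v\le4\sqrt{K/T}\le\frac14$. This gives $\theta_v\in[\frac12,1]$, and the rest of property 1 follows from \eqref{eq:play} by induction on $t$.

The equality in property 2 is the definition of $a_{vu}$, and the inequality follows from $p_t^u(j)\ge\beta_u$.

For property 3, note that $s_u/\beta_u=KT/4$ for every $u$. Hence
\[
\sum_ua_{vu}s_u=\frac{\eta_vKT}{4m_c}=\frac{m_v}{4m_c}\,s_v,
\]
and we apply \eqref{eq:depth}.
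\end{proof}

Property 3 yields a maximum principle. It is the only argument in the upper bound that involves the whole graph.

\begin{lem}\label{lem:max}
Let $F:V\to\mathbb R$ and $\kappa\ge0$ satisfy $F(v)\le\kappa s_v+\sum_ua_{vu}F(u)$ for all $v$. Then $F(v)\le\frac43\kappa s_v$ for all $v$.
\end{lem}

\begin{proof}
Let $\mu=\max_vF(v)/s_v$. If $\mu\le0$ we are done. Otherwise, at a maximizer $v$,
\[
\mu s_v\le\kappa s_v+\mu\sum_ua_{vu}s_u\le\left(\kappa+\frac\mu4\right)s_v.\qedhere
\]
\end{proof}

\subsection{Analyzing the learned distribution}

By Lemma~\ref{lem:weights}, $f_t^v(j)\in[0,2]$ and $g_t^v(j)\ge0$. Given the history, the only random term in \eqref{eq:g} is $\hat\ell_t^c(j)$. It has mean $\ell_t(j)$, and its variance is at most $\nu_t^c(j)$ because the panel members draw independently. Hence
\begin{equation}\label{eq:moments}
\E_t[g_t^v(j)]=f_t^v(j)+\frac{\eta_v}2\nu_t^c(j)\le\frac{17}8,\qquad\E_t[g_t^v(j)^2]\le\nu_t^c(j)+5 .
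\end{equation}
The distribution $x_t^B$ is determined by the history before step $t$, although $v$ learns it only later. So Lemma~\ref{lem:hedge} gives, for each group $B$ of agent $v$,
\begin{equation}\label{eq:driftx}
D(x^B)\le\frac{17}8\,\eta_vT .
\end{equation}

The next lemma says that the learned distribution gains from the agent's own neglect of $i$, and pays for the neglect of $i$ by the panel.

\begin{lem}\label{lem:learn}
For every agent $v$,
\[
R(q^v)+\beta_vZ(v)\le29s_v+\frac12\sum_ua_{vu}\beta_uZ(u).
\]
\end{lem}

\begin{proof}
We drop the indices $v$ and $c=\C(v)$, and write $d=d(v)$. Let $B$ be the group that contains $i$, and let
\[
\Gamma=\frac\eta2\,\E\sum_t\nu_t(i)=\frac12\sum_ua_{vu}\beta_uZ(u),
\]
where the equality is property 2 of Lemma~\ref{lem:weights}.

We start inside $B$. Taking expectations in Lemma~\ref{lem:hedge} and using \eqref{eq:moments},
\[
\E\sum_t\left(\ip{x_t^B}{f_t+\tfrac\eta2\nu_t}-f_t(i)-\tfrac\eta2\nu_t(i)\right)
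\le\frac{\ln m}\eta+\frac\eta2\,\E\sum_t\left(\ip{x_t^B}{\nu_t}+5\right).
\]
The terms $\ip{x_t^B}{\nu_t}$ cancel, and $(\ln m)/\eta\le s$. Thus
\[
\E\sum_t\left(\ip{x_t^B}{f_t}-f_t(i)\right)\le s+\tfrac52\eta T+\Gamma .
\]
By Lemma~\ref{lem:lag} and \eqref{eq:driftx}, replacing $x_t^B$ with $x_{t-d}^B$ adds at most $\frac{17}4d\eta T$. By \eqref{eq:params} and \eqref{eq:depth}, $\eta T=ms/K\le2^{-d}s$. Since $(\frac52+\frac{17}4d)2^{-d}\le4$ for all integers $d\ge0$, we obtain
\begin{equation}\label{eq:inner}
\E\sum_t\left(\ip{x_{t-d}^B}{f_t}-f_t(i)\right)\le5s+\Gamma .
\end{equation}

We turn to the choice of a group. For every group $B'$ we have $\E_t[\hat y_t(B')]=\langle x_{t-d}^{B'},f_t\rangle$. Using $f_t\le2$ and $p_t\ge q_t/2$,
\[
\E_t[\hat y_t(B')^2]=\sum_{j\in B'}\frac{x_{t-d}^{B'}(j)^2f_t(j)^2}{p_t(j)}\le\sum_{j\in B'}\frac{8\,x_{t-d}^{B'}(j)}{\pi_t(B')}=\frac8{\pi_t(B')}.
\]
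There are at most $2K/m$ groups, so Lemma~\ref{lem:tsallis} gives
\begin{equation}\label{eq:outer}
\E\sum_t\left(\ip{q_t}{f_t}-\ip{x_{t-d}^B}{f_t}\right)\le4\sqrt{16KT/m}\le16s .
\end{equation}

Finally, we return to the true losses. Using $p_t\ge q_t/2$ again,
\[
\ip{q_t}{f_t}-f_t(i)\ge\ip{q_t}{\ell_t}-\ell_t(i)-2K\beta+\frac\beta{p_t(i)} .
\]
We sum over $t$ and take expectations. By \eqref{eq:inner} and \eqref{eq:outer} the left side is at most $21s+\Gamma$. Since $2K\beta T=8s$, the lemma follows.
\end{proof}

\subsection{Individual regret of the learn-and-imitate policy}

An agent imitates old distributions, which contain imitations of still older ones. The next lemma shows that drift does not accumulate along such chains.

\begin{lem}\label{lem:drift}
Every agent $v$ satisfies $D(p^v)\le9s_v$.
\end{lem}

\begin{proof}
Let $d=d(v)$. For $t\ge2$, the product form of $q_t^v$ gives
\[
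\TV(q_t^v,q_{t-1}^v)\le\TV(\pi_t^v,\pi_{t-1}^v)+\sum_B\TV(x_{t-d}^B,x_{t-d-1}^B),
\]
and the step $t=1$ contributes at most $1$. By Lemma~\ref{lem:tsallis}, \eqref{eq:driftx} and $s_v\ge\sqrt T\ge16$,
\[
D(q^v)\le1+2\sqrt T+\frac{2K}{m_v}\cdot\frac{17}8\eta_vT=1+2\sqrt T+\frac{17}4s_v\le\frac{13}2s_v .
\]
Delaying a sequence does not increase its drift, so \eqref{eq:play} gives $D(p^v)\le\frac{13}2s_v+\sum_ua_{vu}D(p^u)$. Lemma~\ref{lem:max} completes the proof.
\end{proof}

We can now prove the promise described in the introduction. If $Z(v)$ is much larger than $KT$, then $v$ has large negative regret against $i$.

\begin{thm}\label{thm:upper}
Let $T\ge256K$, and let all agents use Algorithm~\ref{alg:policy}. For every agent $v$ and every action $i$,
\[
\E\sum_t\bigl(\ell_t(I_t(v))-\ell_t(i)\bigr)+\frac{2s_v}{KT}\,\E\sum_t\frac1{p_t^v(i)}\le47s_v .
\]
\end{thm}

\begin{proof}
The left side is $\Phi(v)=R(p^v)+\frac12\beta_vZ(v)$. Let $d=d(v)$. Equation \eqref{eq:play} expresses $p_t^v$ as a convex combination, in which the uniform distribution has weight $K\beta_v$. By Lemmas~\ref{lem:lag} and~\ref{lem:drift},
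\[
R(p^v)\le\theta_vR(q^v)+K\beta_vT+\sum_ua_{vu}\bigl(R(p^u)+9(d+1)s_u\bigr).
\]
Here $K\beta_vT=4s_v$. By property 3 of Lemma~\ref{lem:weights} and $d+1\le2^d$, we have $9(d+1)\sum_ua_{vu}s_u\le\frac94s_v$. Since $\theta_v\ge\frac12$, it follows that
\[
\Phi(v)\le\theta_v\bigl(R(q^v)+\beta_vZ(v)\bigr)+\frac{25}4s_v+\sum_ua_{vu}R(p^u).
\]
The bound in Lemma~\ref{lem:learn} is nonnegative and $\theta_v\le1$. Hence
\[
\Phi(v)\le\frac{141}4s_v+\sum_ua_{vu}\left(R(p^u)+\frac12\beta_uZ(u)\right)=\frac{141}4s_v+\sum_ua_{vu}\Phi(u),
\]
and Lemma~\ref{lem:max} gives $\Phi(v)\le47s_v$.
\end{proof}

Dropping the second term and adding the setup, we obtain the individual regret bound.

\begin{cor}\label{cor:upper}
Let $T\ge256K$ and let $G$ be any directed graph. If the agents run Find-Centers and then learn-and-imitate, every $v\in V$ has
\[
R_T(v)\le68\sqrt{\frac{1+\ln n_v}{n_v}\,KT}.
\]
\end{cor}

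\begin{proof}
The setup costs at most $\lfloor\log_2K\rfloor+1\le\sqrt T\le s_v$. Pad the remaining losses with zero vectors to length $T$, which does not change the regret against any action. Theorem~\ref{thm:upper} then gives $R_T(v)\le48s_v$. It remains to use $n_v/2<m_v\le n_v$ and $48\sqrt2<68$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

In this section a policy may depend on the graph, send arbitrary messages, and use a random seed shared by all agents. We assume $T\ge K$, and we do not optimize constants.

\begin{defn}
The \emph{dyadic graph} $H_h$ has $2^h$ \emph{sources}. For each $k\in\{1,\dots,h\}$, the sources are divided into consecutive blocks of size $2^k$. Each such block has its own \emph{observer of level $k$}, who hears all the sources in the block. There are no other edges.
\end{defn}

We use random losses. Under $\PP_0$, all the $\ell_t(j)$ are independent fair bits. For an agent $w$ and an action $i$, let $X_{w,i}$ be the number of times $w$ plays $i$. Put $\xi_t(i)=1-2\ell_t(i)\in\{-1,1\}$. For a source $u$, define
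\[
S_t^{u,i}=\sum_{r=1}^t\xi_r(i)\,\I\{I_r(u)=i\},\qquad Y_{u,i}=\max_{0\le t\le T}S_t^{u,i}.
\]
Thus $Y_{u,i}$ is the strongest evidence in favor of $i$ that $u$ ever holds. Under $\PP_0$ the process $S^{u,i}$ is a martingale with $\E_0[(S_T^{u,i})^2]=\E_0[X_{u,i}]$. By Doob's $L^2$ maximal inequality, each source has a limited budget of evidence:
\begin{equation}\label{eq:budget}
\sum_{i\in A}\E_0[Y_{u,i}^2]\le4\sum_{i\in A}\E_0[X_{u,i}]=4T .
\end{equation}

\subsection{Analyzing a single observer}

We first show that an observer who avoids the logarithm needs its sources to collect evidence at a particular scale.

\begin{lem}\label{lem:observer}
Let $v$ be an observer of level $k$ with block $Q$, where $2^k\le K$. Let $1\le\lambda\le k/16$ and $\epsilon=\sqrt{\lambda K/(2^kT)}$. If $R_T(v)\le\epsilon T/16$ for every loss sequence, then
\[
\frac1K\sum_{i\in A}\sum_{u\in Q}\PP_0\left[Y_{u,i}\ge1/\epsilon\right]\ge\frac1{20}.
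\]
\end{lem}

\begin{proof}
The assumptions imply $k\ge16$ and $\epsilon\le\frac12$. Let $\PP_i$ be the same as $\PP_0$, except that the losses of action $i$ have mean $(1-\epsilon)/2$. In this proof $\E_i$ denotes expectation under $\PP_i$. Set $\tau=\lceil2^kT/(2K)\rceil$, so that $\tau\le\lceil T/2\rceil$ and $\tau\le2^kT/K$.

Fix $i$. For $u\in Q$, let $\sigma_u$ be the first step $t$ with $S_t^{u,i}\ge1/\epsilon$. Let $\sigma_v$ be the step at which $v$ plays $i$ for the $\tau$-th time. These times are infinite if there is no such step. Define
\[
\sigma=\min\Bigl\{T,\ \sigma_v,\ \min_{u\in Q}\sigma_u\Bigr\},\qquad\mathcal E_i=\{\sigma_v=\sigma\}.
\]

\emph{A source cannot react much before $\sigma_u$.} A source hears nobody, so its actions are determined by the seed and its own past observations. On the seed and the first $t$ observations of $u$, the likelihood ratio of $\PP_i$ to $\PP_0$ is
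\[
\Lambda_t=\prod_{r=1}^t\bigl(1+\epsilon\,\xi_r(i)\,\I\{I_r(u)=i\}\bigr)\le\exp\bigl(\epsilon S_t^{u,i}\bigr).
\]
On the event $\{\sigma_u\ge t\}$ we therefore have $\Lambda_{t-1}\le e$ and $\Lambda_t\le e(1+\epsilon)\le5$. The event $\{\sigma_u\ge t,\ I_t(u)=i\}$ is determined by the seed and the first $t-1$ observations, and $\{\sigma_u=t\}$ by the seed and the first $t$. Summing over $t$ gives
\begin{align}
\E_i\sum_{t\le\sigma}\I\{I_t(u)=i\}&\le e\,\E_0[X_{u,i}],\label{eq:count}\\
\PP_i[\sigma_u\le T]&\le5\,\PP_0[Y_{u,i}\ge1/\epsilon].\label{eq:hit}
\end{align}
These bounds concern one source at a time, and need no independence between sources.

\emph{The observer learns little before $\sigma$.} Let $\mathcal G_t$ be generated by the seed and by all losses observed by $Q\cup\{v\}$ up to step $t$. Then $\sigma$ is a stopping time for this filtration, and $\mathcal E_i\in\mathcal G_\sigma$. Let $J_t$ indicate that some agent of $Q\cup\{v\}$ plays $i$ at step $t$. It is $\mathcal G_{t-1}$-measurable. The relative entropy of $\PP_i$ with respect to $\PP_0$ on $\mathcal G_\sigma$ is
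\[
\mathrm{KL}_i=\E_i\sum_{t\le\sigma}J_t\ln\bigl(1+\epsilon\xi_t(i)\bigr)\le\epsilon^2\,\E_i\sum_{t\le\sigma}J_t\le\epsilon^2\Bigl(\tau+e\sum_{u\in Q}\E_0[X_{u,i}]\Bigr).
\]
The first inequality uses $\ln(1+x)\le x$ and $\E_i[\xi_t(i)\mid\mathcal G_{t-1}]=\epsilon$. The second uses \eqref{eq:count} and $\sigma\le\sigma_v$. Since $\sum_iX_{u,i}=T$,
\[
\frac1K\sum_i\mathrm{KL}_i\le\epsilon^2(1+e)\frac{2^kT}K\le4\lambda\le\frac k4 .
\]
Let $\bar p=\frac1K\sum_i\PP_i[\mathcal E_i]$ and $\bar q=\frac1K\sum_i\PP_0[\mathcal E_i]$. The observer can play at most $T/\tau$ actions $\tau$ times each, so $\bar q\le T/(K\tau)\le2^{1-k}$. We now argue as in Fano's inequality (see \citealp{gerchinovitz2020}). By data processing and joint convexity, the binary relative entropy satisfies $\mathrm{kl}(\bar p,\bar q)\le k/4$. Also $\mathrm{kl}(\bar p,\bar q)\ge\bar p\ln(1/\bar q)-\ln2$. As $k\ge16$, we get
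\[
\bar p\le\frac{k/4+\ln2}{(k-1)\ln2}\le\frac12 .
\]

\emph{Low regret requires the observer to find $i$.} Under $\PP_i$, the expected regret of $v$ against $i$ is $\frac\epsilon2\E_i[T-X_{v,i}]$. Hence $\E_i[T-X_{v,i}]\le T/8$, and Markov's inequality gives
\[
\PP_i[\sigma_v\le T]\ge\PP_i[X_{v,i}\ge T/2]\ge\frac34 .
\]
If $\sigma_v\le T$, then either $\mathcal E_i$ occurs or $\sigma_u\le T$ for some $u\in Q$. Averaging over $i$ and using \eqref{eq:hit},
\[
\frac34\le\bar p+\frac5K\sum_i\sum_{u\in Q}\PP_0[Y_{u,i}\ge1/\epsilon].
\]
Since $\bar p\le\frac12$, the lemma follows.
\end{proof}

\subsection{Combining the levels}

The conclusion of Lemma~\ref{lem:observer} refers only to $\PP_0$, which is the same for all observers. So all the levels draw on the single budget \eqref{eq:budget}. This gives an inequality of the same form as Kraft's inequality for codes.

\begin{thm}\label{thm:kraft}
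Let $2^h\le K\le T$ and $L\subseteq\{1,\dots,h\}$, and let $1\le\lambda_k\le k/16$ for $k\in L$. Suppose that a policy on $H_h$ guarantees
\[
R_T(v)\le\frac1{16}\sqrt{\lambda_k\frac{KT}{2^k}}
\]
for every $k\in L$, every observer $v$ of level $k$, and every loss sequence. Then $\sum_{k\in L}1/\lambda_k\le160$.
\end{thm}

\begin{proof}
Pick a source $u$ and an action $i$ uniformly at random, independently of each other and of the play, and let $Y=Y_{u,i}$ under $\PP_0$. By \eqref{eq:budget}, $\E[Y^2]\le4T/K$. For $k\in L$ let $\epsilon_k=\sqrt{\lambda_kK/(2^kT)}$. Averaging Lemma~\ref{lem:observer} over the blocks of size $2^k$ gives
\[
\PP[Y\ge1/\epsilon_k]\ge2^{-k}/20 .
\]
Let $\phi:(0,1)\to[0,\infty)$ be a nonincreasing function that maps the uniform distribution to the law of $Y$. Then $\phi\ge1/\epsilon_k$ on the interval $(2^{-k}/40,\,2^{-k}/20)$. These intervals are disjoint, so
\[
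\frac{4T}K\ge\int_0^1\phi(x)^2\,dx\ge\sum_{k\in L}\frac{2^{-k}}{40\,\epsilon_k^2}=\frac T{40K}\sum_{k\in L}\frac1{\lambda_k}.\qedhere
\]
\end{proof}

The theorem places no requirement on the regret of the sources. It holds even if they act only for the benefit of the observers. Taking all the $\lambda_k$ equal shows that Corollary~\ref{cor:upper} is tight.

\begin{cor}\label{cor:lower}
Let $2\le n\le K\le T$. There is a directed graph with $|\N(v)|\le n$ for all $v$, such that for every policy there are an agent $v$ and a loss sequence with
\[
R_T(v)\ge\frac1{400}\sqrt{\frac{\ln n}{|\N(v)|}\,KT}.
\]
\end{cor}

\begin{proof}
Take $H_h$ with $h=\lfloor\log_2(n-1)\rfloor$, so that $2^h+1\le n\le2^{h+1}$.

Suppose $h\ge400$. Let $L=\{k\mid h/2<k\le h\}$ and $\lambda_k=h/400$. Then $\sum_{k\in L}1/\lambda_k\ge200$. By Theorem~\ref{thm:kraft}, some observer $v$ of a level $k\in L$ has regret larger than $\frac1{320}\sqrt{hKT/2^k}$ on some loss sequence. The claim follows because $h\ge\ln n$ and $2^k\le|\N(v)|$.

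If $h<400$, then $\ln n<400$. A source is an ordinary bandit player, so its worst-case regret is at least $\frac1{20}\min\{\sqrt{KT},T\}=\frac1{20}\sqrt{KT}$ \citep[Theorem 5.1]{auer2002}. This is enough.
\end{proof}

We can now compare the two kinds of communication. Call $\rho$ \emph{achievable} for a class of graphs if every graph in the class has a policy with $R_T(v)\le\rho\sqrt{KT/|\N(v)|}$ for all agents and all loss sequences.

\begin{cor}\label{cor:price}
Let $2\le n\le K$ and $T\ge256K$. For directed graphs with $\max_v|\N(v)|\le n$, the least achievable $\rho$ is $\Theta(\sqrt{\ln n})$. If also $K\ge n^2\ln^2K$ and $T\ge144nK$, then $\rho=O(1)$ is achievable for undirected graphs with $\max_v|\N(v)|\le n$.
\end{cor}

\begin{proof}
The first statement combines Corollaries~\ref{cor:upper} and~\ref{cor:lower}. The second is due to \citet[Theorem 3.1]{yi2023}. For an undirected graph with unit delays, $\max_v|\N(v)|\le n\le K$ and $T\ge144nK$, their theorem gives
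\[
R_T(v)=O\left(\sqrt{KT/|\N(v)|}+(\ln K)\sqrt{nT}\right).
\]
When $K\ge n^2\ln^2K$, the second term is at most $\sqrt{KT/n}$.
\end{proof}

\subsection{Sharpness of the trade-off between levels}

Finally, we show that the condition in Theorem~\ref{thm:kraft} is also sufficient, up to constants, when $K$ is large. As in that theorem, the regret of the sources is unconstrained. In particular, any single level can avoid the logarithm, so the lower bound is due to the competition between levels.

\begin{prop}\label{prop:converse}
Let $4^h\le K$ and $L\subseteq\{1,\dots,h\}$, and let $\lambda_k\ge1$ satisfy $\sum_{k\in L}1/\lambda_k\le1$. There is a policy on $H_h$ under which every observer $v$ of a level $k\in L$ has $R_T(v)\le12\sqrt{\lambda_kKT/2^k}$.
\end{prop}

\begin{proof}
For each $k\in L$ and each block of size $2^k$, divide $A$ among the sources of the block, into nonempty parts of size at most $2K/2^k$. For each $k\in L$, source $u$ keeps Tsallis weights $\pi_t^{u,k}$ on its part, with $\gamma=\lambda_k$, and announces them at every step. At each step it selects at most one level, choosing $k$ with probability $1/\lambda_k$, and plays from $\pi_t^{u,k}$. If it selects no level, it plays arbitrarily. The estimates
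\[
\hat y_t(j)=\frac{\lambda_k\,\ell_t(j)\,\I\{\text{level $k$ is selected and }I_t(u)=j\}}{\pi_t^{u,k}(j)}
\]
satisfy the condition of Lemma~\ref{lem:tsallis}. By Lemmas~\ref{lem:lag} and~\ref{lem:tsallis}, the delayed sequence $\pi_{t-1}^{u,k}$ has regret at most $4\sqrt{2\lambda_kKT/2^k}+2\sqrt T$ against every action in the part of $u$.

An observer of level $k$ keeps Tsallis weights over its $2^k$ sources, with $\gamma=1$ and importance-weighted estimates from its own losses. When it draws source $u$, it plays from $\pi_{t-1}^{u,k}$. Its regret against any one delayed sequence is at most $4\sqrt{2^kT}\le4\sqrt{KT/2^k}$. Adding the two bounds for the source whose part contains the best action completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

An agent does not need to be heard by its neighbors in order to benefit from them. On every directed graph, the learn-and-imitate policy gives each agent regret of order $\sqrt{(1+\ln n_v)KT/n_v}$ (Corollary~\ref{cor:upper}). The logarithm cannot be replaced by a function of smaller order (Corollary~\ref{cor:lower}), although it disappears with two-way communication when $K$ is large.

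Our lower bound concerns guarantees that hold on all directed graphs, and particular graphs can be easier. Theorem~\ref{thm:kraft} also leaves room for a sparse set of degrees at which the logarithm is avoided. Proposition~\ref{prop:converse} achieves this for the observers of the dyadic graph. We do not know whether it can be done on every directed graph while all other agents keep the bound \eqref{eq:main}.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\subsubsection*{Proof of Lemma~\ref{lem:lag}}

For distributions $x,x'$ and a vector $f$ with entries in $[0,b]$, we have $\ip{x-x'}f\le b\,\TV(x,x')$. By the triangle inequality,
\[
\ip{x_{t-r}-x_t}{f_t}\le b\sum_{t'=t-r+1}^t\TV(x_{t'},x_{t'-1}).
\]
When we sum over $t$, each term appears at most $r$ times, and the terms with $t'\le0$ vanish. \qed

\subsubsection*{Proof of Lemma~\ref{lem:hedge}}

Let $w_t=\sum_jx_t(j)e^{-\eta g_t(j)}$, which is at most $1$. Then
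\[
x_{t+1}(j)=x_t(j)e^{-\eta g_t(j)}/w_t\ge x_t(j)\bigl(1-\eta g_t(j)\bigr),
\]
and the bound on total variation follows. Next, $\ln w\le w-1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ imply
\[
\ln w_t\le-\eta\ip{x_t}{g_t}+\frac{\eta^2}2\sum_jx_t(j)g_t(j)^2 .
\]
Substituting this into $0\ge\ln x_{T+1}(i)=-\ln n-\eta\sum_tg_t(i)-\sum_t\ln w_t$ and dividing by $\eta$ gives the regret bound. \qed

\subsubsection*{Proof of Lemma~\ref{lem:tsallis}}

Let $\zeta=1/\sqrt{\gamma T}$. The minimizers have full support, and their first-order conditions give
\[
\pi_{t+1}(j)^{-1/2}=\pi_t(j)^{-1/2}+\zeta\bigl(\hat y_t(j)-\delta_t\bigr)
\]
for a number $\delta_t$ that does not depend on $j$. We have $\delta_t\ge0$, since otherwise every coordinate would decrease. Using $(1+y)^{-2}\ge1-2y$ for $y\ge0$,
\begin{equation}\label{eq:step}
\pi_t(j)-\pi_{t+1}(j)\le2\zeta\,\pi_t(j)^{3/2}\,\hat y_t(j).
\end{equation}
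Jensen's inequality gives $y_t(j)\le\sqrt{\gamma/\pi_t(j)}$. Hence $\E_t[\TV(\pi_t,\pi_{t+1})]\le2\zeta\sqrt\gamma=2/\sqrt T$, which proves the drift bound.

The regularizer $-\frac2\zeta\sum_j\sqrt{\pi(j)}$ varies by at most $2\sqrt n/\zeta$ over the simplex. The be-the-leader inequality therefore gives $\sum_t(\ip{\pi_{t+1}}{\hat y_t}-\hat y_t(i))\le2\sqrt n/\zeta$. Together with \eqref{eq:step},
\[
\sum_t\bigl(\ip{\pi_t}{\hat y_t}-\hat y_t(i)\bigr)\le\frac{2\sqrt n}\zeta+2\zeta\sum_t\sum_j\pi_t(j)^{3/2}\hat y_t(j)^2 .
\]
The conditional expectation of the inner sum is at most $\gamma\sum_j\sqrt{\pi_t(j)}\le\gamma\sqrt n$. Taking expectations gives the bound $2\sqrt n/\zeta+2\zeta\gamma\sqrt n\,T=4\sqrt{\gamma nT}$. \qed

\end{document}
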